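\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\begin{document}

\begin{center}
{\Large\bf The Exact Information Bound for a Nonregular Functional Accelerated Failure Time Model with Gaussian Curves}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Efficiency theory for the scalar coefficients of the functional accelerated failure time model relies on finite Fisher information. The information is infinite when the error density behaves like $t^{\rho-1}$, $0<\rho<2$, at a finite lower endpoint. We find the exact local asymptotic minimax bound for right-censored data when this endpoint is the only singularity. We assume that the curve is Gaussian with a polynomially decaying spectrum and that the slope ranges over a ball of a reproducing kernel Hilbert space. The bounded scalar covariates and the censoring time may depend on the curve only through finitely many known linear summaries, which do not capture its whole effect on failure time. The bound is Gaussian for every bowl-shaped loss. Its variance is the inverse information of an error to which normal noise has been added, and the variance of that noise is the minimax prediction risk of the slope. We construct an estimator that is asymptotically normal after studentization, converges faster than $n^{-1/2}$, and comes arbitrarily close to the bound when four tuning constants are large enough. It uses no knowledge of the error density, its exponent, the censoring distribution or the covariance operator.
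\end{abstract}

\section{Introduction}

Many survival studies record a curve for each subject and adjust for it when estimating the effect of a treatment or another scalar covariate. For uncensored responses, minimax estimation of a functional slope is well understood (Cai and Yuan, 2012), including sharp constants under normal errors (Meister, 2011). Qu, Wang, and Wang (2016) obtained optimal rates and efficient estimators in the functional Cox model. Liu et al.\ (2025) studied the functional accelerated failure time (FAFT) model, which we write as
\begin{equation}\label{model}
T=a+\alpha^\top X+\int_0^1\beta(s)Z(s)\,ds+\ve .
\end{equation}
Here $T$ is a transformed failure time, $X\in\mathbb R^p$, $Z$ is a curve, and the law of $\ve$ is unknown. Building on Ding and Nan (2011), they maximize a spline likelihood in which the coefficients are bundled with the log-hazard. Their main theorem gives $\sqrt n$-normality of the estimator of $\alpha$ at the semiparametric information bound. Zhou et al.\ (to appear) give results of this kind for a wider class of functional survival models.

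This theory is built on score functions and needs finite Fisher information. That excludes lifetime laws with a threshold, such as the shifted exponential law and the three-parameter Weibull and gamma laws with shape below two. The issue already arises in the conditions of Liu et al.\ (arXiv version). Their log-hazard is smooth on a compact interval that begins at the smallest possible residual. Read literally, this makes the hazard jump there from zero to a positive value, and the position of the jump carries information that no score records. What is the efficiency bound for $\alpha$ in such a model, and is normal inference still possible?

With finitely many coefficients, the limit experiments of nonregular regression are generated by Poisson processes. Optimal estimators are not asymptotically normal, and they depend on the loss (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). For nonparametric regression with one-sided errors, optimal rates were found by Hall and Van Keilegom (2009) and Jirak, Meister, and Rei{\ss} (2014). The closest result on a scalar target is that of Rei{\ss} and Selk (2017). They construct rate-optimal estimators of linear functionals of a boundary curve, with minimum variance among unbiased estimators in a Poisson model. Compton and Schramm (2026) study finite-sample adaptation to an unknown error law in linear regression without assuming finite information. We know of no exact local minimax bound for a coefficient in nonregular regression with an infinite-dimensional slope.

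We obtain such a bound under Conditions (A1)--(A4) below. The main restrictions are that $Z$ is Gaussian, that $X$ and the censoring time depend on $Z$ only through finitely many known summaries, and that the error density has a single singularity, at its lower endpoint. The contributions are as follows.
\begin{itemize}
\item[(i)] We prove a Gaussian local asymptotic minimax bound for $\alpha$, with an explicit variance, for every bowl-shaped loss (Theorem 2). The part of the slope that cannot be learned smooths the singularity, and the classical form of efficiency theory returns at a faster rate.
\item[(ii)] We construct an estimator that attains the bound up to an arbitrarily small factor and yields Wald confidence regions (Theorem 1). The error density, the censoring law and the covariance of $Z$ are unknown to it.
\item[(iii)] We show that the amount of smoothing equals the minimax prediction risk of the slope, which we compute as an intermediate step (Proposition 1). The Pinsker constant of the nuisance parameter therefore enters the first-order variance for $\alpha$.
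\end{itemize}

Several ideas come from other areas. The Fisher information of a Gaussian-smoothed error, with a variance solving a fixed-point equation, appears in regression with dimension proportional to the sample size (Bean et al., 2013; Advani and Ganguli, 2016; Barbier et al., 2019). Gupta et al.\ (2022) use smoothed information for location estimation. Our recursion is a cross-fitted form of message passing (Rangan, 2011), and Lemma \ref{bayes} adapts the area argument used by Deshpande, Abbe, and Montanari (2017) and Reeves and Pfister (2019). Such arguments control averages over many Gaussian covariates. To reach a single covariate with an arbitrary law, we need a sharp bound on the Fisher information left after the slope is integrated out. This is Lemma \ref{fisher}, the main new step.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives an example and Section 5 discusses limitations. All proofs are in the appendices.

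\section{Estimation Method}

Write $U=(X,Z)$, $\theta=(a,\alpha,\beta)$, $Z(g)=\int_0^1gZ$ and $\mu(U,\theta)=a+\alpha^\top X+Z(\beta)$. The error has lower endpoint zero, so $a$ is the unknown threshold. We observe $n$ independent copies of $(Y,\Delta,U)$, where $Y=\min(T,C)$, $\Delta=1\{T\le C\}$ and $C\in(-\infty,\infty]$. Let $R=1\{C>\mu(U,\theta)\}$ indicate that a subject is still under observation at the threshold.

The slope lies in a known Hilbert space $\cH$ with a continuous reproducing kernel on $[0,1]$. Its error is measured in the prediction norm $\|\cdot\|$, which has inner product
\[
\langle g,g'\rangle=E\{Z(g)Z(g')\}=\langle g,\Gamma g'\rangle_{\cH}.
\]
This defines the covariance operator $\Gamma$. Let $\cN\subset\cH$ be a known finite-dimensional subspace, possibly $\{0\}$. Let $Z_\cN$ be the vector of summaries $Z(g)$, with $g$ running through a basis of $\cN$, and put $H(g)=(X^\top,Z_\cN^\top,Z(g))^\top$.

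The method estimates the score of the current residuals near the threshold. This score exists although that of $\ve$ does not. Fix integers $L_0>4$, $L$, $M$ and $K>M+1$. Set aside three preliminary subsamples and a fold $I_0$, each of size $\lfloor n/L_0\rfloor$. Divide the rest evenly into folds $I_1,\dots,I_K$. Any quantity left undefined below is set to zero.

\begin{description}
\item[Step 1.] On the first subsample, let $\check\theta$ maximize $\sum_i\Delta_i\mu(U_i,\theta')$ subject to $\|\beta'\|_\cH\le L_0$ and to $\mu(U_i,\theta')\le Y_i$ whenever $\Delta_i=1$. This is a functional version of the estimator of Smith (1994). On the same subsample compute the eigenpairs $(\hat\gamma_j,\hat\phi_j)$ of the empirical version $\hat\Gamma$ of $\Gamma$, and put $\psi_j=\hat\gamma_j^{-1/2}\hat\phi_j$. Let $\hat R_i=1$ if $\Delta_i=1$ or $Y_i>\mu(U_i,\check\theta)$, and $\hat R_i=0$ otherwise. Below, $\bar H$ and $\bar\xi$ are averages over the subjects with $\hat R_i=1$ in the subsample or fold in use.

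\item[Step 2.] On the second subsample, choose the window
\[
h=\inf\big\{t>0:\ \#\{i:\Delta_i=1,\ Y_i-\mu(U_i,\check\theta)\le t\}\ge\#\{j:\hat\gamma_j>t^2\}\big\}.
\]
Put $D=\#\{j:\hat\gamma_j>h^2\}$, $d=LD$ and $\xi_i=(Z_i(\psi_j))_{j\le d}$. For $u\in\mathbb R^d$ let $\beta_u=h\sum_ju_j\psi_j$. For $g\in\cH$ let $[g]=(\hat\gamma_j^{1/2}\langle g,\hat\phi_j\rangle_\cH)_{j\le d}$.

\item[Step 3.] On the third subsample, with $H_i=H_i(\check\beta)$, let $\tilde\lambda$ minimize
\[
\sum_i\Delta_i\exp\big[-\{Y_i-\mu(U_i,\check\theta)\}/h+\lambda^\top(H_i-\bar H)\big].
\]
Define $(\tilde\alpha,\tilde\beta)$ by adding $h\tilde\lambda^\top H(\check\beta)$ to the predictor $\check\alpha^\top X+Z(\check\beta)$. Put $u^{\rm in}=[\tilde\beta]/h$.

\item[Step 4.] Define the update of $u\in\mathbb R^d$ on a fold $I$ as follows. Let $\varphi$ be the vector of the first $M$ functions in a fixed enumeration of the cubic B-splines on the grids $2^{-j}\mathbb Z$, $j\ge0$. With $y_i=\{Y_i-\check a-\tilde\alpha^\top X_i-Z_i(\beta_u)\}/h$, fit a score by the criterion of Cox (1985):
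\[
\hat g=\sum_{i\in I}\Delta_i\dot\varphi(y_i),\quad
\hat\nu=\Big\{\sum_{i\in I}\Delta_i\varphi(y_i)\varphi(y_i)^\top+\frac{|I|D}{nM}\mathrm{Id}\Big\}^{-1}\hat g,\quad
s=\frac{\hat\nu^\top\varphi}{\hat\nu^\top\hat g}.
\]
With $V_i=\Delta_is(y_i)$, set
\[
W(u,I)=u+\sum_{i\in I}V_i(\xi_i-\bar\xi),\qquad \sigma^2(u,I)=\sum_{i\in I}V_i^2 .
\]

\item[Step 5.] Split $\{1,\dots,d\}$ into the residue classes $B_1,\dots,B_K$ modulo $K$, called blocks. Split it also into the bands $\Lambda_j=((j-1)D/L,\,jD/L]$, $j\le L^2$. For $\cI,\cB\subset\{1,\dots,K\}$ we define iterates that omit the folds in $\cI$ and freeze the blocks in $\cB$. Start from $u^0(\cI,\cB)=u^0=W(u^{\rm in},I_0)$. On $B_b$ with $b\in\cB$, let $u^{l+1}(\cI,\cB)$ equal $u^0$. For $b\notin\cB$, write $u_{kb}=u^l(\cI\cup\{k\},\cB\cup\{b\})$ and
\[
W_b=\frac{\sum_{k\notin\cI}W(u_{kb},I_k)}{K-|\cI|},\qquad
\sigma_b^2=\frac{\sum_{k\notin\cI}\sigma^2(u_{kb},I_k)}{(K-|\cI|)^2}.
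\]
On a cell $F=B_b\cap\Lambda_j$, let $u^{l+1}(\cI,\cB)$ equal the restriction $W_{b,F}$ if $j=1$, and the James--Stein estimate $(1-|F|\sigma_b^2/|W_{b,F}|^2)_+W_{b,F}$ if $j>1$. Put $\hat\beta=\beta_{u^M(\emptyset,\emptyset)}$ and $u_k=u^M(\{k\},\emptyset)$.

\item[Step 6.] On fold $I_k$, take $y_i$ and $s$ from the update of $u_k$, and let $H_i=H_i(\beta_{u_k})$. Let $\hat\lambda_k$ be the root of least norm of
\[
\Psi_k(\lambda)=\sum_{i\in I_k}\Delta_i\,s(y_i-\lambda^\top H_i)(H_i-\bar H),
\]
and let $\hat\lambda_{k,X}$ be its first $p$ entries. Set
\[
\hat\alpha=\tilde\alpha+\frac hK\sum_{k=1}^K\hat\lambda_{k,X},\qquad
\hat\sigma^2=\frac{h^2}{K^2}\sum_{k=1}^K\sigma^2(u_k,I_k).
\]
Let $\hat\Omega^{-1}$ be the leading $p\times p$ block of the inverse sample covariance of the $H_i$ with $i\in I_1$ and $\hat R_i=1$.
\end{description}

\section{Theoretical Results}

Fix $\theta_0=(a_0,\alpha_0,\beta_0)$ and $Q>0$. We use the following conditions.
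\begin{enumerate}[label=(A\arabic*)]
\item The curve $Z$ is a centered Gaussian element of $L_2[0,1]$. The operator $\Gamma$ is injective, with eigenvalues $\gamma_j\sim\gamma j^{-2r}$ for some $\gamma>0$ and $r>1/2$.
\item The error is independent of $(U,C)$, and $(X,C)$ is conditionally independent of $Z$ given $Z_\cN$. The vector $X$ is bounded, and $(X,Z_\cN)$ has a nonsingular covariance matrix.
\item The error is positive, with a density $f$ that is locally absolutely continuous on $(0,\infty)$. For some $\kappa>0$ and $0<\rho<2$,
\[
f(t)\sim\kappa t^{\rho-1},\qquad \int_t^\infty\dot f^2/f=O(t^{\rho-2})\qquad(t\downarrow0).
\]
\item The slope $\beta_0$ belongs to $\cH\setminus\cN$.
\end{enumerate}
Condition (A2) allows a randomized treatment, or one assigned on the basis of a few summaries of the curve. It places no other restriction on the joint law of $X$ and $C$. Condition (A3) holds for Weibull and gamma errors with shape $\rho$. The case $\rho=1$ is a hazard that starts at the value $\kappa$.

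With $\|\theta\|_*=|a|+|\alpha|+\|\beta\|$, the local parameter sets are
\[
\Theta(\delta)=\{\theta:\ \|\theta-\theta_0\|_*\le\delta,\ \|\beta-\beta_0\|_\cH^2\le Q\}.
\]
The laws of $\ve$ and $(U,C)$ stay fixed as $\theta$ varies. Under $\theta_0$, let $\pi_0=P(R=1)$. Let $\Omega$ be the residual covariance of $X$ after linear regression on $(1,Z_\cN,Z(\beta_0))$, conditionally on $R=1$. By (A1), (A2) and (A4), $Z(\beta_0)$ contains a nondegenerate normal term independent of $(X,C,Z_\cN)$. Hence $\pi_0>0$, and both $\mathrm{Var}\{H(\beta_0)\mid R=1\}$ and $\Omega$ are nonsingular.

Let $\phi$ be the standard normal density, and define
\[
q(y)=\int_0^\infty\phi(y-t)t^{\rho-1}dt,\qquad J_\rho=\int\dot q^2/q,\qquad A=\pi_0\kappa J_\rho,
\]
\begin{equation}\label{bound}
v_n=\Big[(2r+1)Q\gamma\Big\{\frac r{(r+1)nA}\Big\}^{2r}\Big]^{1/(1+r\rho)},\qquad
\sigma_n^2=\frac{v_n^{1-\rho/2}}{nA}.
\end{equation}
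A statement holds \emph{for large tuning constants} if it holds when $L_0$ is large enough, $L$ is large enough given $L_0$, and so on for $M$ and then $K$. The thresholds may depend on the model, $\theta_0$, $Q$ and the accuracy $\eta$. They do not depend on $n$ or on the parameter sequence.

We first identify $v_n$.

\begin{pro}\label{slope}
Suppose that (A1)--(A4) hold, and let $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item For large tuning constants, $P\{\|\hat\beta-\beta\|^2\le(1+\eta)v_n\}\to1$ along every sequence $\theta\in\Theta(\delta_n)$ with $\delta_n\to0$.
\item For every $\delta>0$ and all estimators $\beta'_n$, $\sup_{\Theta(\delta)}P\{\|\beta'_n-\beta\|^2>(1-\eta)v_n\}\to1$.
\end{enumerate}
\end{pro}

The two main results concern the scalar coefficient.

\begin{thm}[Asymptotic normality]\label{normal}
Suppose that (A1)--(A4) hold, and let $\eta>0$. For large tuning constants, along every sequence $\theta\in\Theta(\delta_n)$ with $\delta_n\to0$,
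\[
\hat\sigma^{-1}\hat\Omega^{1/2}(\hat\alpha-\alpha)\stackrel{D}{\longrightarrow}N(0,\mathrm{Id}_p),\qquad
\hat\Omega=\Omega+o_p(1),\qquad P\{\hat\sigma^2\le(1+\eta)\sigma_n^2\}\to1 .
\]
\end{thm}

A loss $\ell:\mathbb R^p\to[0,\infty)$ is bowl-shaped if its sublevel sets are convex and symmetric. Let
\[
\mathcal R_n(\delta)=\inf_{\alpha'_n}\ \sup_{\theta\in\Theta(\delta)}E\,\ell\{\sigma_n^{-1}\Omega^{1/2}(\alpha'_n-\alpha)\}.
\]
The infimum is over all estimators, including those that use $f$, $\theta_0$, $Q$ and the law of $(U,C)$.

\begin{thm}[Information bound]\label{lam}
Suppose that (A1)--(A4) hold, and let $G_p\sim N(0,\mathrm{Id}_p)$. For every bowl-shaped $\ell$ and every $\delta>0$,
\[
\liminf_{n\to\infty}\mathcal R_n(\delta)\ge E\,\ell(G_p).
\]
If $\ell$ is also bounded and continuous, then $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)=E\,\ell(G_p)$.
\end{thm}

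\begin{remark}
The efficient covariance is $\sigma_n^2\Omega^{-1}$, and $\sigma_n\asymp n^{-(2r+1)/(2+2r\rho)}=o(n^{-1/2})$. The Fisher information of $\ve+N(0,v)$ has leading term $\kappa J_\rho v^{\rho/2-1}$ as $v\downarrow0$. So the bound is the classical one for $n\pi_0$ observations with error $\ve+N(0,v_n)$. Censoring after the threshold costs nothing to first order. Unlike the regular bound, this one depends on $Q$. As in the theorem of Pinsker (1980), it describes a ball of slopes and not a single slope.
\end{remark}

\section{An Example}

Let $Z$ be standard Brownian motion, and let $\cH$ consist of the functions with $\beta(0)=0$ and $\|\beta\|_\cH^2=\int\dot\beta^2<\infty$. Then $\gamma_j=\{(j-\frac12)\pi\}^{-4}$ and $r=2$. Let $\rho=1$. With $\Phi$ the normal distribution function, $J_1=\int\phi^2/\Phi\approx0.903$, and \eqref{bound} gives
\[
v_n=(5Q)^{1/3}\Big(\frac2{3\pi nA}\Big)^{4/3},\qquad
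\sigma_n^2=(5Q)^{1/6}\Big(\frac2{3\pi}\Big)^{2/3}(nA)^{-5/3}.
\]
The efficient standard error has order $n^{-5/6}$. This lies between the regular rate $n^{-1/2}$ and the rate $n^{-1}$ available when $\beta$ is known.

\section{Concluding Remarks}

In the nonregular FAFT model considered here, the functional covariate changes both the rate and the form of the efficiency bound for the scalar coefficient. The bound is Gaussian, and not knowing the error density costs nothing to first order.

The proofs use the normality of $Z$ and the conditional independence in (A2). Liu et al.\ (2025) assume bounded curves and allow general dependence, so neither set of conditions contains the other. Non-Gaussian curves, several singular points and the borderline case $\rho=2$ are not covered. The estimator was designed to show that the bound is attainable. Its number of updates does not grow with $n$ but can be very large. We give no rule for choosing the tuning constants and report no numerical study.

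\appendix
\section{Proofs of Theorems}
\subsection{Lemmas}

We write $\lesssim$ for inequality up to a constant, and ``whp'' for ``with probability tending to one''. The variable $G$ is standard normal and independent of everything else. For a nonnegative function $g$, let $\cJ(g)=\int\dot g^2/g$. The same symbol denotes the Fisher information for location of a law or a random variable. Mutual information is written $\MI$. Put $h_n=n^{-r/(1+r\rho)}$.

By (A3), $P(\ve\le t)\lesssim t^\rho$ for all $t>0$. For Lipschitz $g$ with compact support, it follows that
\begin{equation}\label{mom}
E|g(\ve/h+y)|\lesssim h^\rho(1+|y|)^2,\qquad
h^{-\rho}Eg(\ve/h+y)\to\kappa\int_0^\infty g(t+y)t^{\rho-1}dt,
\end{equation}
where the limit as $h\to0$ is locally uniform in $y$.

\begin{lemma}\label{smooth}
Let $\zeta$ be independent of $\ve$. Under (A3), $J_\rho<\infty$ and the following hold.
\begin{enumerate}[label=(\roman*)]
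\item $\cJ(\ve/h+\zeta)\lesssim h^\rho\{1+\cJ(\zeta)\}^{1-\rho/2}$ for $h\le1$.
\item If $h\to0$, $\zeta\to N(0,x)$ in law with $x>0$, and $\cJ(\zeta)=O(1)$, then $\limsup h^{-\rho}\cJ(\ve/h+\zeta)\le\kappa J_\rho x^{\rho/2-1}$.
\item $h^{-\rho}\MI(G;\ve+hG)$ is bounded on $h>0$, and its upper limit as $h\to0$ is at most $\kappa J_\rho/\rho$.
\end{enumerate}
\end{lemma}

In Lemmas \ref{prelim} and \ref{couple}, $\theta$ runs through a sequence in $\Theta(\delta_n)$ with $\delta_n\to0$. Let $P_g$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\cN+\mathbb Rg$. Call a slope $\beta'$ \emph{aligned} if $\|\beta'-\beta\|=O(h)$ and $\|P_\beta(\beta'-\beta)\|=o(h)$, in probability when $\beta'$ is random. Put $g^\perp=g-\sum_{j\le d}[g]_j\psi_j$.

\begin{lemma}\label{prelim}
Let $L_0>\|\beta_0\|_\cH+Q^{1/2}$. The following hold whp. The constants in (i) and (iii) depend only on $L_0$ and the model.
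\begin{enumerate}[label=(\roman*)]
\item $\|\check\theta-\theta\|_*\lesssim h_n$, $h\asymp h_n$ and $h^2\sim\gamma D^{-2r}$. In particular $nh^\rho\asymp D$.
\item $\hat\gamma_j\sim\gamma_j$ uniformly in $j\le d+1$, and the Gram matrix of $\psi_1,\dots,\psi_d$ is $\mathrm{Id}+o(1)$ in operator norm. If $\|g\|_\cH=O(1)$, then $\|g^\perp\|^2\le h^2\{L^{-2r}\|g^\perp\|_\cH^2+o(1)\}$, the projection of $g^\perp$ onto the span of the $\psi_j$ is $o(h)$, and the part of $[g]$ outside $\Lambda_1$ has norm $O(h)$.
\item $\tilde\alpha-\alpha=o(h)$, $\|\beta_{u^{\rm in}}-\beta\|\lesssim h$, and $\beta_{u^{\rm in}}$ is aligned.
\end{enumerate}
\end{lemma}

We record two consequences of (A2), given Steps 1 and 2 and part (i) of the lemma. Let $(\alpha',\beta')$ be nonrandom and within $O(h)$ of $(\alpha,\beta)$. Put $H=H(\beta')$ and $m=(a-\check a)/h$. Then
\begin{equation}\label{collapse}
\frac{T-\check a-\alpha'^\top X-Z(\beta')}h=y^0+\lambda_0^\top H,\qquad
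y^0=m+\frac{\ve+Z(\beta-P_{\beta'}\beta)}h,
\end{equation}
where $h\lambda_0^\top H=(\alpha-\alpha')^\top X+Z(P_{\beta'}\beta-\beta')$. The variable $y^0$ is independent of $(H,C)$. We have $\lambda_0=O(1)$. Since $P_{\beta'}-P_\beta=O(h)$, we have $\lambda_0=o(1)$ if $\alpha'-\alpha=o(h)$ and $\beta'$ is aligned.

Next, $\Delta=1\{C'\ge h(y^0-m)\}$ with $C'=C-a-\alpha^\top X-Z(P_{\beta'}\beta)$. By (A4), the finite part of the law of $C-\mu(U,\theta)$ has a bounded density. Normal tail bounds then show that $\hat R$, and $1\{C'\ge t\}$ for $|t|\lesssim h$, differ from $R$ with probability $O(h\sqrt{\log n})$. With $\mu_H=E(H\mid R=1)$, this gives
\begin{equation}\label{center}
E[1\{C'\ge t\}(H-\mu_H)]=O(h\log n),\qquad \bar H-\mu_H=O_p(h\log n+n^{-1/2}).
\end{equation}
Both orders are $o(D^{-1/2})$, because $h\asymp D^{-r}$, $r>1/2$ and $D=o(n)$.

\medskip
The \emph{ideal experiment} has $n$ observations
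\[
T_i^*=\ve_i/h+\vt^\top\xi_i^*+\vt_0\xi_{i0}^*,
\]
where $(\xi_{i0}^*,\xi_i^*)$ is standard normal in $\mathbb R^{1+d}$. It also has indicators $R_i$, independent of these variables, with $P(R_i=1)\to\pi_0$. Here $h$, $D$, $m$ and $u^{\rm in}$ are nonrandom. The \emph{ideal recursion} is Steps 4 and 5 with $y_i$, $\Delta_i$ and $\xi_i-\bar\xi$ replaced by $y_i^*=m+T_i^*-u^\top\xi_i^*$, $R_i$ and $\xi_i^*$.

For the lower bound we also allow an independent side observation with law $N\{\vt,\mathrm{Id}/(tD)\}$, where $t=0$ means that there is none. In Step 5, $W_b$ is then replaced by its precision-weighted average with the side observation, and $\sigma_b^{-2}$ by $\sigma_b^{-2}+tD$. Put $z=nAh^\rho/D$, $x(u)=|u-\vt|^2+\vt_0^2$ and
\[
\cM(s)=\vt_0^2+\frac1{Ls}+\sum_{j=2}^{L^2}\min_w\Big\{(1-w)^2|\vt_{\Lambda_j}|^2+\frac{w^2}{Ls}\Big\}.
\]

\begin{lemma}\label{ideal}
Fix $t\ge0$, $\eta\in(0,1)$, $L_0\ge40/\eta$ and $L$. Let $h\to0$ and $D\to\infty$. Let $z$ and $\bar x$ stay in a compact subset of $(0,\infty)$, and let $|m|$ and $x(u^{\rm in})$ be bounded. Suppose that
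\begin{equation}\label{contract}
\cM(t+z\bar x^{\rho/2-1})\le(1-\eta)\bar x .
\end{equation}
If $M$ and then $K$ are large enough, depending only on these bounds and constants, the ideal recursion has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every iterate $u$ satisfies $x(u)=O_p(1)$, and $w^\top(u-\vt)=o_p(1)$ for bounded nonrandom $w$ supported on $\Lambda_1$. The coefficients of every fitted score are $O_p(1/D)$.
\item Whp, $x\{u^M(\cI,\emptyset)\}\le\bar x$ for $|\cI|\le1$, and
\[
1\lesssim \frac D{K^2}\sum_k\sigma^2(u_k,I_k)\le\frac{\bar x^{1-\rho/2}}{(1-\eta)z}.
\]
\end{enumerate}
\end{lemma}

To couple the two recursions, condition on the preliminary subsamples. Let $Z_i'$ be an independent copy of $Z_i$, and put $Z_i^*(g)=Z_i(g-P_\beta g)+Z_i'(P_\beta g)$. Then $Z_i^*$ has the law of $Z_i$ and is independent of $(H_i(\beta),C_i,\ve_i)$, hence of $R_i$. Let $e_1,\dots,e_d$ be the symmetric orthonormalization of the $\psi_j$, and let $\beta^\circ$ be the part of $\beta^\perp$ orthogonal to them. Take
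\[
\vt=[\beta]/h,\quad \xi_{ij}^*=Z_i^*(e_j),\quad \vt_0=\|\beta^\circ\|/h,\quad \vt_0\xi_{i0}^*=Z_i^*(\beta^\circ)/h,\quad t=0 .
\]
A star marks the ideal counterpart of a quantity, and $E_\ve$ integrates over $\ve_i$ only.

\begin{lemma}\label{couple}
Suppose that the conclusions of Lemma \ref{prelim} and the conditions of Lemma \ref{ideal} hold. Every iterate $u$ of Step 5 satisfies $|u-u^*|=o_p(1)$, and $\beta_u$ is aligned. In every update, the coefficients of $s$ and the value of $\sigma^2$ differ from their ideal counterparts by $o_p(1/D)$. Moreover, for Lipschitz $g$ with compact support and $k=1,2$,
\begin{equation}\label{delta}
E_\ve|\Delta_ig(y_i)-R_ig(y_i^*)|^k\le h^\rho\varpi_i,
\end{equation}
where each moment of $\varpi_i$, given $(u,u^*)$, is $o_p(1)$. The same holds with $y_i$ replaced by the variable $y_i^0$ of \eqref{collapse}.
\end{lemma}

The last two lemmas concern a Bayesian ideal experiment. It has $N$ observations $T_i^*=\vt^\top\xi_i+\ve_i/h$ with standard normal designs $\xi_i$, where $n\lesssim N\le n$, $h\asymp h_n$ and $N\kappa J_\rho h^\rho\sim D$. Let $\tau$ be a fixed decreasing function on $[0,\infty)$ with $\tau(y)\asymp(1+y)^{-2r-2}$, and define $\bar l$ by $4n\le2^{\bar l}D<8n$. The coordinates $\vt_j$, $j\le2^{\bar l+1}D$, are independent $N\{0,\tau(j/D)/D\}$. Put $\cM_\tau(s)=\int_0^\infty\tau/(1+s\tau)$. For $z,t\ge0$, the ratio
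\begin{equation}\label{ratio}
\frac{\cM_\tau(t+zx^{\rho/2-1})}x=\int_0^\infty\frac{\tau}{x+\tau(tx+zx^{\rho/2})}
\end{equation}
decreases from $\infty$ to $0$ in $x$, with negative derivative. It therefore equals one at a unique point $x(z,t)$, which is a smooth function of $(z,t)$. Put $x_\tau=x(1,0)$.

\begin{lemma}\label{bayes}
Some estimator satisfies $|\hat\vt-\vt|^2=x_\tau+o_p(1)$. Every estimator $\vt'$, randomized or not, satisfies $|\vt'-\vt|^2\ge x_\tau-o_p(1)$.
\end{lemma}

\begin{lemma}\label{fisher}
Let $\mathcal F$ be the Fisher information matrix for location of $(T_1^*,\dots,T_N^*)$ given the design, with $\vt$ integrated out. Then $E\,\mathrm{tr}\,\mathcal F\le\{1+o(1)\}Dx_\tau^{\rho/2-1}$.
\end{lemma}

\subsection{Proof of Proposition \ref{slope}}

\begin{proof}
Pinsker's function is
\[
\mathcal P(s)=\min_{y>0}\Big\{Qy^{-2r}+\frac ys\int_0^1(1-t^r)^2dt\Big\}
=\Big[(2r+1)Q\Big\{\frac r{(r+1)s}\Big\}^{2r}\Big]^{1/(2r+1)},
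\]
with minimizer $y_s=\{Qs(r+1)(2r+1)/r\}^{1/(2r+1)}$. Let $x_*$ solve $x=\mathcal P(zx^{\rho/2-1})$. When $h^2\sim\gamma D^{-2r}$ and $z\sim nAh^\rho/D$, substitution gives
\begin{equation}\label{units}
h^2x_*\sim v_n,\qquad \frac{h^2x_*^{1-\rho/2}}{Dz}\sim\sigma_n^2 .
\end{equation}

(i) Condition on the event of Lemma \ref{prelim}. Let $\Pi$ be the $\cH$-projection onto the span of the $\hat\phi_j$, $j\in\Lambda_1$. The operator norm of $(\mathrm{Id}-\Pi)\Gamma$ is at most $\hat\gamma_{|\Lambda_1|+1}+\|\hat\Gamma-\Gamma\|_{\rm op}$, which tends to zero. Since $\Gamma$ has dense range, $\|\beta_0-\Pi\beta_0\|_\cH\to0$. Hence $\|\beta-\Pi\beta\|_\cH^2\le Q+o(1)$.

In $\cM(s)$, take $w=[1-\{(j-1)/(Ly_s)\}^r]_+$ on band $j$. If $L\ge y_s$, Lemma \ref{prelim}(ii) bounds the sum of $\vt_0^2$ and the bias terms by $Qy_s^{-2r}+o(1)$. Therefore
\[
\cM(s)\le\mathcal P(s)+1/(Ls)+o(1).
\]
Take $\bar x=(1+\eta')x_*$. Then $\mathcal P(z\bar x^{\rho/2-1})/\bar x=(1+\eta')^{-(1+r\rho)/(2r+1)}$, whatever $z$ is. So we may fix the $\eta$ of Lemma \ref{ideal}, smaller than $\eta'$ and depending only on $\eta'$, $r$ and $\rho$, and then fix $L_0$. This confines $z$ to a compact set, on which \eqref{contract} holds for large $L$. Lemmas \ref{prelim}--\ref{couple} now give, whp,
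\begin{equation}\label{upper}
\|\hat\beta-\beta\|^2\le h^2\{\bar x+o(1)\},\qquad
\hat\sigma^2\le\frac{1+\eta'+o(1)}{1-\eta'}\,\sigma_n^2 .
\end{equation}
Since $\eta'$ is arbitrary, (i) follows from \eqref{units}.

(ii) Choose nonrandom $h$ and $D$ with $h^2\sim\gamma D^{-2r}$ and $nAh^\rho\sim D$, and take $z=1$. With $s=x_*^{\rho/2-1}$, Pinsker's profile $\tau^*(y)=s^{-1}\{(y_s/y)^r-1\}_+$ satisfies $\int y^{2r}\tau^*=Q$ and $\cM_{\tau^*}(s)=\mathcal P(s)=x_*$. Let
\[
\tau=(1-\epsilon)\min(\tau^*,1/\epsilon)+\epsilon'(1+y)^{-2r-2},
\]
with $\epsilon'>0$ so small that $\int y^{2r}\tau<Q$. By \eqref{ratio} and monotone convergence, $\liminf_{\epsilon\downarrow0}x_\tau\ge x_*$.

Compress $\Gamma$ to the subspace $\{g\in\cH:P_{\beta_0}g=0\}$, which has finite codimension. By interlacing, its eigenvalues are still asymptotic to $\gamma j^{-2r}$. Scale its eigenvectors $e_j$ so that $\|e_j\|=1$. The variables $\xi_j=Z(e_j)$ are independent standard normal and independent of $(H(\beta_0),C)$.

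Call a subject \emph{retained} if $C-\mu(U,\theta_0)>-1/\log n$. Let $\tilde X$ be the residual of the linear regression of $X$ on $(1,Z_\cN,Z(\beta_0))$ under the law of retained subjects. Under that law it has mean zero and covariance $\Omega+o(1)$. Consider the submodel
\begin{equation}\label{sub}
\mu(U,\theta)=\mu(U,\theta_0)+\sigma_n\omega^\top\Omega^{-1/2}\tilde X+h\,\vt^\top\xi ,
\end{equation}
in which $\alpha=\alpha_0+\sigma_n\Omega^{-1/2}\omega$. Give $\vt$ the prior of Lemma \ref{bayes}, and independently let $\omega\sim N(0,\mathrm{Id}_p/\epsilon)$. Then $\|\theta-\theta_0\|_*\to0$ and $\|\beta-\beta_0\|_\cH^2\to\int y^{2r}\tau<Q$ in probability. Thus $\theta\in\Theta(\delta_n)$ whp for some $\delta_n\to0$.

Whp the perturbation in \eqref{sub} is less than $1/\log n$ in absolute value for all $n$ subjects. Every subject who is not retained is then censored. So the data agree whp with a fixed function of the \emph{enlarged data}, which consist of all $(U_i,C_i)$ and the $T_i$ of retained subjects. The retained set is ancillary, and we restrict to an event of probability tending to one on which its size satisfies $N\sim\pi_0n$. Given this set and $\omega$, the enlarged experiment is that of Lemma \ref{bayes}, with additional independent randomization.

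Put $\vt'_j=\langle\beta'_n,e_j\rangle/h$. Then $\|\beta'_n-\beta\|^2\ge h^2|\vt'-\vt|^2\ge h^2\{x_\tau-o_p(1)\}$. Take $\epsilon$ small and use \eqref{units}.
\end{proof}

\subsection{Proof of Theorem \ref{normal}}

\begin{proof}
The bound on $\hat\sigma^2$ is in \eqref{upper}. The consistency of $\hat\Omega$ follows from the law of large numbers, since $\|\beta_{u_1}-\beta_0\|=o_p(1)$ and $P(\hat R\ne R)\to0$.

Condition on everything outside fold $k$, and apply \eqref{collapse} to $(\tilde\alpha,\beta_{u_k})$. By Lemmas \ref{prelim} and \ref{couple}, $\lambda_0=o_p(1)$. Its first $p$ entries are $(\alpha-\tilde\alpha)/h$. Put $H_i^*=H_i(\beta)-E\{H(\beta)\mid R=1\}$ and $\cV=\mathrm{Var}(H^*\mid R=1)$. For each spline $\varphi_j$,
\begin{equation}\label{lin}
\sum_{i\in I_k}\Delta_i\varphi_j(y_i^0)(H_i-\bar H)=\sum_{i\in I_k}R_i\varphi_j(y_i^*)H_i^*+o_p(D^{1/2}).
\end{equation}
To see this, first replace $\bar H$ by $\mu_H$, at a cost $o_p(D^{1/2})$ by \eqref{mom} and \eqref{center}. The left side then has mean $o(D^{1/2})$, by \eqref{center} and the independence of $y^0$ and $(H,C)$. The sum on the right has mean zero. By \eqref{delta}, their difference has variance $o_p(nh^\rho)=o_p(D)$.

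It follows from \eqref{lin} and Lemma \ref{couple} that
\[
\Psi_k(\lambda_0)=\sum_{i\in I_k}V_i^*H_i^*+o_p(D^{-1/2})=O_p(D^{-1/2}).
\]
Given all the ideal data $(R_i,\ve_i,Z_i^*)$, the $H_i^*$ with $R_i=1$ are independent and identically distributed, with mean zero, covariance $\cV$ and bounded moments. Also $\sum_{i\in I_k}R_i\dot s^*(y_i^*)=1$, and the squares of these terms sum to $O_p(1/D)$. With \eqref{delta}, this shows that the Jacobian of $\Psi_k$ at zero is $-\cV+o_p(1)$.

On $|\lambda|\le1$, the Jacobian has Lipschitz constant at most
\[
O_p(D^{-1})\sum_{i\in I_k}\Delta_i1\{|y_i|\le c+|H_i|\}(1+|H_i|)^3=O_p(1),
\]
where $[-c,c]$ contains the support of $\varphi$. Hence $\lambda\mapsto\lambda+\cV^{-1}\Psi_k(\lambda)$ is whp a contraction of a ball about zero whose radius tends to zero slowly. Its fixed point is $\hat\lambda_k$, and $\hat\lambda_k-\lambda_0=\cV^{-1}\Psi_k(\lambda_0)+o_p(D^{-1/2})$. Averaging over the folds gives
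\[
\hat\alpha-\alpha=\frac hK\sum_{k=1}^K\sum_{i\in I_k}V_i^*(\cV^{-1}H_i^*)_X+o_p(hD^{-1/2}).
\]
The weights $V_i^*$ of all folds are functions of the ideal data. By Lemma \ref{ideal}, $\max_i|V_i^*|=O_p(1/D)$, and $\sum_iV_i^{*2}\asymp1/D$ whp. The covariance of $(\cV^{-1}H^*)_X$ given $R=1$ tends to $\Omega^{-1}$. Lyapunov's theorem, applied conditionally on the ideal data, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lam}}

\begin{proof}
Use the submodel \eqref{sub}, its prior and the enlarged data. Fix $\eta\in(0,1)$. We show that the posterior of $\omega$ is close to a normal law.

The parameter $\omega$ shifts $T_i^*$ by $\sigma_n\omega^\top\Omega^{-1/2}\tilde X_i/h$. Given the retained set, the $\tilde X_i$ are independent, centered and independent of the $\xi_i$. The off-diagonal entries of $\mathcal F$ therefore drop out in expectation. The Fisher information for $\omega$ is
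\[
\frac{\sigma_n^2}{h^2}\,E\,\mathrm{tr}\,\mathcal F\cdot\{\mathrm{Id}+o(1)\}\ \preceq\ \{(x_*/x_\tau)^{1-\rho/2}+o(1)\}\,\mathrm{Id},
\]
by Lemma \ref{fisher} and \eqref{units}. Let $\mathcal S$ be the gradient of the log posterior density, evaluated at $\omega$. The prior adds $\epsilon\,\mathrm{Id}$ to the information. So for small $\epsilon$ and large $n$, $E|\mathcal S|^2\le p(1+\eta)$.

Let $\hat\omega$ be the projection of $\sigma_n^{-1}\Omega^{1/2}(\hat\alpha-\alpha_0)$ onto the ball of radius $c$ about zero. If $|\omega|\le c$, the projection does not increase the error, and the error is at most $2c$. Otherwise the error is at most $2|\omega|$. By Theorem \ref{normal}, for large $c$, tuning constants and $n$, we have $E|\hat\omega-\omega|^2\le p(1+\eta)$. Integration by parts gives $E\{\mathcal S^\top(\omega-\hat\omega)\}=-p$. Hence
\[
E|\mathcal S+\omega-\hat\omega|^2\le2p\eta .
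\]
The logarithmic Sobolev inequality (Gross, 1975) states that the Kullback--Leibler divergence of a density $g$ from $N(w,\mathrm{Id})$ is at most $\frac12\int|\nabla\log g(\omega)+\omega-w|^2g(\omega)\,d\omega$. Its use for Bayesian lower bounds goes back to Efroimovich (1979). Here it shows that the expected total variation distance between the posterior and $N(\hat\omega,\mathrm{Id})$ is at most $(p\eta)^{1/2}$.

For bounded $\ell$, Anderson's lemma now bounds the Bayes risk of any estimator from below by $E\ell(G_p)-(p\eta)^{1/2}\sup\ell-o(1)$. The prior concentrates on $\Theta(\delta)$, so letting $\eta\downarrow0$ proves the lower bound. Unbounded $\ell$ follows by truncation.

For bounded continuous $\ell$, Theorem \ref{normal} gives $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\delta)\le E\ell\{(1+\eta)^{1/2}G_p\}$, because $\ell$ is nondecreasing along rays. Let $\eta\downarrow0$.
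\end{proof}

\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma \ref{smooth}}

\begin{proof}
Let $\nu$ be the law of $\zeta$, and put $f_h(y)=h^{1-\rho}f(hy)$. Then $h^{-\rho}\cJ(\ve/h+\zeta)=\cJ(f_h*\nu)$. By the Cauchy--Schwarz inequality, $\dot g^2/g$ is pointwise subadditive in $g$, and its value for $g*\nu$ is at most $(\dot g^2/g)*\nu$. In particular $\cJ(g*\nu)\le\min\{\cJ(g),\cJ(\nu)\int g\}$.

Let $\chi$ rise from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$, with $\chi$ and $(1-\chi^2)^{1/2}$ smooth. Put $\chi_t=\chi(\cdot/t)$. For $t\le1/h$, (A3) gives
\[
\int(1-\chi_t^2)f_h\lesssim t^\rho,\qquad \cJ(\chi_t^2f_h)\lesssim t^{\rho-2}.
\]
Taking $t=\{1+\cJ(\nu)\}^{-1/2}$ proves (i).

For (ii), fix a small $t$, and let $g_t(y)=\kappa\chi_t^2(1-\chi_{1/t}^2)y^{\rho-1}$. As $h\to0$, $f_h$ is the sum of $\{1-o(1)\}g_t$, of $\chi_{1/t}^2f_h$, and of a nonnegative remainder with integral $O(t^\rho)+o(1)$. Thus
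\[
\cJ(f_h*\nu)\le\cJ(g_t*\nu)+O(t^\rho+t^{2-\rho})+o(1).
\]
Let $\phi_x$ be the $N(0,x)$ density. The integrand of $\cJ(g_t*\nu)$ converges pointwise. It is dominated by $(\dot g_t^2/g_t)*\nu$, which converges in $L_1$. So $\cJ(g_t*\nu)\to\cJ(g_t*\phi_x)$.

Now split $g_t$ as $(1-\chi^2)g_t+\chi^2g_t$. Uniformly in $t$, the integrand of $\cJ(g_t*\phi_x)$ is at most a multiple of the integrable function
\[
\big(y^{\rho-1}1_{(0,2)}\big)*(\dot\phi_x^2/\phi_x)+\big(y^{\rho-3}1_{(1,\infty)}\big)*\phi_x .
\]
Dominated convergence and scaling give $\cJ(g_t*\phi_x)\to\kappa J_\rho x^{\rho/2-1}<\infty$ as $t\downarrow0$.

For (iii), we use de Bruijn's relation in the form
\[
\MI(G;\ve+hG)\le\int_0^h\cJ(\ve+tG)\,t\,dt .
\]
This needs no moment condition. With $B$ a Brownian motion, $p_v(y)=(f*\phi_{h^2-v})(y-B_v)$ is a positive martingale on $0\le v<h^2$. Apply It\^o's formula, localization and Fatou's lemma to $p_v\log(p_v/p_0)-p_v+p_0\ge0$, and integrate over $y$. Part (iii) now follows from (ii) and from $\cJ(\ve+tG)\le t^{-2}$.
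\end{proof}

\subsection{Proof of Lemma \ref{prelim}}

\begin{proof}
\emph{The fit of Step 1.} We use a small-ball argument in the manner of Mendelson (2015). Write $g=\mu(U,\theta')-\mu(U,\theta)$ and $C_\theta=C-\mu(U,\theta)$. For large $n$,
\[
E\Delta|g|\ge8c_1\|\theta'-\theta\|_*
\]
with a constant $c_1>0$. Indeed, when $\|\theta'-\theta\|_*=1$, the left side is a continuous function of finitely many bounded coefficients and inner products. It is positive at every limit point. If $\beta'-\beta\notin\cN$, this is because $g$ has no atom. Otherwise it follows from (A2) and $P(\Delta=1\mid X,Z_\cN)>0$.

Suppose that $\|\check\theta-\theta\|_*>t=c_2h_n$. The truth is feasible. By convexity, some feasible $\theta'$ has $\|\theta'-\theta\|_*=t$ and $\sum_i\Delta_ig(U_i)\ge0$. Over all $\theta'$ with $\|\theta'-\theta\|_*\le t$ and $\|\beta'\|_\cH\le L_0$, the Rademacher average of $g$ for $k$ observations is at most a multiple of
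\[
k^{-1/2}\Big\{t^2+\sum_j\min(\gamma_j,t^2)\Big\}^{1/2}\lesssim t\,(t^{-1/r}/k)^{1/2}.
\]
With $k\asymp n$, this gives $E\Delta g\ge-o_p(t)$. Hence $E\Delta g_+\ge3c_1t$ whp. We have $\Delta\le R$, $Eg^2\lesssim t^2$ and $P(0<C_\theta\le c_1t)\to0$. So, for a large constant $c_3$, the function $1\{C_\theta>c_1t\}\min(g_+,c_3t)$ has mean at least $2c_1t$.

Consider the $k\asymp nt^\rho$ subjects with $\ve_i\le c_1t$. Their $(U_i,C_i)$ form a sample from the original law. Those with $C_{\theta,i}>c_1t$ are uncensored, so feasibility makes the sample mean of the same function at most $c_1t$. By symmetrization, contraction and bounded differences, the uniform deviation is at most a multiple of $c_2^{-(\rho+1/r)/2}t$, plus $o_p(t)$. For large $c_2$ this is a contradiction.

\emph{The covariance.} For $k$ independent copies of a centered Gaussian element whose covariance has norm at most one and trace at most $D'$, the expected operator norm error of the sample covariance is $\lesssim(D'/k)^{1/2}+D'/k$ (Koltchinskii and Lounici, 2017). Apply this after multiplying by $(\Gamma+h_n^2)^{-1/2}$, so that $D'\asymp h_n^{-1/r}=o(n)$. Whp,
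\[
\{1-o(1)\}(\hat\Gamma+h_n^2)\preceq\Gamma+h_n^2\preceq\{1+o(1)\}(\hat\Gamma+h_n^2).
\]
By the min--max principle, $\hat\gamma_j\sim\gamma_j$ uniformly in $j\lesssim h_n^{-1/r}$.

\emph{The window.} At $t=ch_n$, the second count in Step 2 has order $c^{-1/r}nh_n^\rho$. The first is whp $\lesssim nh_n^\rho$ for $c\le1$, and $\gtrsim c^\rho nh_n^\rho$ for large $c$. This completes (i).

For (ii), put $\|g\|_+^2=\langle g,(\hat\Gamma+h_n^2)g\rangle_\cH$. The operator inequality gives
\[
|\langle g,g'\rangle-\langle g,\hat\Gamma g'\rangle_\cH|\le o(1)\|g\|_+\|g'\|_+ .
\]
We have $\|\sum_{j\le d}u_j\psi_j\|_+\lesssim|u|$ and $\|g^\perp\|_+\lesssim h\|g\|_\cH$. In the form defined by $\hat\Gamma$, the $\psi_j$ are orthonormal and orthogonal to $g^\perp$. These facts and the eigenvalue asymptotics give (ii).

\emph{Step 3.} Apply \eqref{collapse} to $(\check\alpha,\check\beta)$. By (A3), $Ee^{-y^0}\asymp Ee^{-2y^0}\asymp h^\rho$, and $y^0$ is tight under its law tilted by $e^{-y^0}$. Divide the objective by $\lfloor n/L_0\rfloor\pi_0e^{-\lambda_0^\top\bar H}Ee^{-y^0}$, and write $w=\lambda-\lambda_0$. By \eqref{center} and Chebyshev's inequality, the result converges in probability for each $w$ to
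\[
E\big(\exp[w^\top\{H(\beta_0)-E(H(\beta_0)\mid R=1)\}]\ \big|\ R=1\big),
\]
computed under $\theta_0$. The limit is strictly convex with minimum at zero, and the objective is convex. Hence $\tilde\lambda-\lambda_0=o_p(1)$. That is, $\tilde\alpha-\alpha=o_p(h)$ and $\|\tilde\beta-P_{\check\beta}\beta\|=o_p(h)$, so $\tilde\beta$ is aligned.

Finally, $\beta_{u^{\rm in}}=\tilde\beta-\tilde\beta^\perp$. Part (ii) gives $\|\tilde\beta^\perp\|\lesssim h$, and $\langle g,\tilde\beta^\perp\rangle=o(h)$ whenever $\|g\|_\cH=O(1)$. This proves (iii).
\end{proof}

\subsection{Proof of Lemma \ref{ideal}}

\begin{proof}
We drop the stars.

\emph{One update.} Let $u$ be independent of fold $I$, with $x=x(u)$ bounded. Put $q_x=(y^{\rho-1}1_{(0,\infty)})*N(m,x)$. By \eqref{mom} and Chebyshev's inequality, for Lipschitz $g$ with compact support,
\[
\frac n{|I|D}\sum_{i\in I}R_ig(y_i)=\frac z{J_\rho}\int gq_x+o_p(1).
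\]
Hence $n\hat\nu^\top\hat g/(|I|D)=\Upsilon_M+o_p(1)$, where
\[
\Upsilon_M=\max_\nu\Big[\frac z{J_\rho}\int\{2\nu^\top\dot\varphi-(\nu^\top\varphi)^2\}q_x-\frac{|\nu|^2}M\Big].
\]
This function is continuous in $(x,m,z)$, including at $x=0$. As $M\to\infty$ it increases to $zx^{\rho/2-1}$, by integration by parts and spline approximation. At $x=0$ the limit is infinite, because it is positive and $q_0$ is homogeneous about $m$. By Dini's theorem, on any compact set and for large $M$,
\[
\Upsilon_M\ge(1-\eta/10)z\max(x,\bar x)^{\rho/2-1}.
\]
The coefficients of $s$ are then $O_p(1/D)$. Since $\sigma^2(u,I)\le1/\hat\nu^\top\hat g$,
\begin{equation}\label{noise}
D\sigma^2(u,I)\le\frac n{|I|}\,\frac{\max(x,\bar x)^{1-\rho/2}}{(1-\eta/10)z}+o_p(1).
\end{equation}
Also $D\sigma^2(u,I)\gtrsim1$ whp, because $\Upsilon_M>0$ forces $\int(\nu^\top\varphi)^2q_x>0$ at the maximizer.

For bounded $w$ independent of the fold, Stein's identity gives
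\[
E\{R\varphi(y)w^\top\xi\}=w^\top(\vt-u)E\{R\dot\varphi(y)\}.
\]
The corresponding sums over $I$ have variance $O(D)$. Therefore
\begin{equation}\label{direction}
w^\top\{W(u,I)-\vt\}=o_p(1).
\end{equation}

\emph{One block.} Condition on $u^0$, and let $w_b=(\vt-u^0)_{B_b}$. By induction on $l$, the iterate $u^l(\cI,\cB)$ does not use the folds in $\cI$. For $b\in\cB$, it does not use the side observation on $B_b$, and it depends on each $\xi_{i,B_b}$ only through $w_b^\top\xi_{i,B_b}$. The weights $V_i$ that enter $W_b$, in all folds together, are therefore independent of the components of the $\xi_{i,B_b}$ orthogonal to $w_b$. Along $w_b$ we use \eqref{direction}. This yields
\begin{equation}\label{gauss}
(W_b)_{B_b}=\vt_{B_b}+\sigma_b\zeta+o_p(1),
\end{equation}
where $\zeta$ is a standard normal vector independent of $\sigma_b$, and the remainder is measured in Euclidean norm. The representation persists after the side observation is merged.

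The same argument applies to $u^0$, with the single fold $I_0$ and with $u^{\rm in}$ in place of $u^0$. By \eqref{noise}, there is $x_0\ge\bar x$, not depending on large $M$ or on $K$, such that whp $x(u^0)\le x_0$ and $|w_b|^2\le x_0/K$ for all $b$.

On a cell $F$, put $v=|F|\sigma_b^2$. The James--Stein map is Lipschitz in $(W_{b,F},v^{1/2})$, so the remainder in \eqref{gauss} is negligible. We have $|\sigma_b\zeta_F|^2=v\{1+o_p(1)\}$ and $\sigma_b\vt_F^\top\zeta_F=o_p(v^{1/2}|\vt_F|)$. The squared error on a shrunk cell is thus
\[
\frac{v|\vt_F|^2}{v+|\vt_F|^2}+o_p(1)=\min_w\{(1-w)^2|\vt_F|^2+w^2v\}+o_p(1).
\]

\emph{Iteration.} Choose $M$ so that \eqref{noise} holds for $x\le x_0$ and $(1-\eta/2)^Mx_0\le\bar x$. Then choose $K$ so that $(M+1)/K\le\eta/10$ and $Mx_0/K\le\eta\bar x/10$. Put $s(x)=t+zx^{\rho/2-1}$. The function $\cM$ is nonincreasing and $s\cM(s)$ is nondecreasing. Since $s(x)$ decreases and $xs(x)$ increases, $\cM\{s(x)\}/x$ decreases. So \eqref{contract} holds with any $x\ge\bar x$ in place of $\bar x$.

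Suppose that whp all iterates needed at level $l$ have $x(u)\le x_l$, where $\bar x\le x_l\le x_0$. By \eqref{noise}, $\sigma_b^{-2}\ge(1-\eta/3)s(x_l)D$ whp. Sum the errors over the cells, using a common $w$ within each band, and add the frozen blocks. The iterates at level $l+1$ satisfy, whp,
\[
x(u)\le\cM\{(1-\eta/3)s(x_l)\}+\frac{Mx_0}K+o_p(1)\le(1-\eta/2)x_l .
\]
After $M$ steps the bound is $\bar x$, and (ii) follows from \eqref{noise}. There is no shrinkage on $\Lambda_1$, so \eqref{direction} gives the rest of (i).
\end{proof}

\subsection{Proof of Lemma \ref{couple}}

\begin{proof}
For $|u-\vt|=O(1)$ and $\|g\|_\cH=O(1)$, Lemma \ref{prelim}(ii) gives
\[
\langle g,\beta_u-\beta\rangle/h=[g]_{\Lambda_1}^\top(u-\vt)_{\Lambda_1}+o(1).
\]
Take for $g$ the slope $\beta$ and a basis of $\cN$. By Lemma \ref{ideal}(i), every $\beta_{u^*}$ is aligned.

The number of updates is fixed and the James--Stein map is Lipschitz, so it suffices to treat one update. Suppose that $(u,u^*)$ is independent of fold $I$, $|u-u^*|=o_p(1)$, and $\beta_{u^*}$ is aligned. Condition on this pair. Define $y_i$ with $T_i$ in place of $Y_i$, which changes nothing when $\Delta_i=1$.

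Write $y_i=\ve_i/h+b_i$ and $y_i^*=\ve_i/h+b_i^*$. The pair $(b_i,b_i^*)$ is independent of $\ve_i$ and has bounded moments. By Lemma \ref{prelim} and alignment, all moments of $b_i-b_i^*$ tend to zero. Let $g$ be supported in $[-c,c]$, and put $t_i=h(c+|b_i|+|b_i^*|)$. The difference $\delta_i=\Delta_ig(y_i)-R_ig(y_i^*)$ satisfies
\[
|\delta_i|\lesssim1\{\ve_i\le t_i\}\big[\min(1,|b_i-b_i^*|)+1\{0<C_i-\mu(U_i,\theta)\le t_i\}\big].
\]
This proves \eqref{delta}. It also proves the version with $y_i^0$, since $\lambda_0=o(1)$. Thus $\sum_i\delta_i=o_p(D)$, which gives the claims about $s$ and $\sigma^2$.

It remains to show that
\[
\Big|\sum_{i\in I}\Delta_ig(y_i)(\xi_i-\bar\xi)-\sum_{i\in I}R_ig(y_i^*)\xi_i^*\Big|=o_p(D).
\]
A sum of $|I|$ independent copies of a vector is $o_p(D)$ if the vector has mean of norm $o(h^\rho)$ and second moment $o(h^\rho D)$. By \eqref{delta} and the Cauchy--Schwarz inequality, this applies to $\delta_i\xi_i$.

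Put $\mu_\xi=E(\xi\mid R=1)$. It is bounded, and $|\bar\xi-\mu_\xi|=o_p(1)$ because $d=o(n)$ and $P(\hat R\ne R)\to0$. So only $R_ig(y_i^*)(\xi_i-\mu_\xi-\xi_i^*)$ is left. Its second moment is $o(h^\rho D)$. For its mean, write the $j$th coordinate of the last factor as
\[
Z^*(\psi_j-e_j)+\{Z(P_\beta\psi_j)-\mu_{\xi,j}\}-Z^*(P_\beta\psi_j).
\]
The first vector has covariance of norm $o(1)$, so it contributes $o(h^\rho)$. The second has mean zero given the ideal data when $R=1$. The third contributes $o(h^\rho)$ by Stein's identity and alignment.
\end{proof}

\subsection{Proof of Lemma \ref{bayes}}

\begin{proof}
\emph{Estimators.} Take $\lfloor zN\rfloor$ observations, where $0<z\le1$, and a side observation of precision $tD$. Apply Lemma \ref{ideal} with $R_i=1$, $m=0$, $u^{\rm in}=0$ and $\vt_0^2=\sum_{j>d}\vt_j^2$. Under the prior, $\cM(s)$ converges in probability, and its limit tends to $\cM_\tau(s)$ as $L\to\infty$. By \eqref{ratio}, condition \eqref{contract} can be met for any $\bar x>x(z,t)$. A diagonal argument gives estimators with
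\begin{equation}\label{alg}
|\hat\vt-\vt|^2\le x(z,t)+o_p(1).
\end{equation}
They may be taken to be supported on $o(n)$ coordinates. We project them onto a large fixed ball, so that the losses are uniformly integrable. For $z=t=0$ we use $\hat\vt=0$.

\emph{Information in the sample.} Divide the sample into $k$ batches of nearly equal size. Let $\hat\vt$ be based on the observations that precede a batch. Put $\varsigma=|\hat\vt-\vt|$ and $S=\lfloor n\log\varsigma\rfloor$. Since $\varsigma\ge|\vt_n|$, we have $E|S|\lesssim n\log n$. The entropy of $S$ is therefore $O(\log n)$.

Given the past and $S$, compare the law of a new response with that of $\hat\vt^\top\xi+\ve/h+e^{S/n}G$. Averaged over $\xi$, the Kullback--Leibler divergence is $\MI(G;\ve+h\varsigma G)$, at fixed $\varsigma$, plus the divergence between $\ve/h+\varsigma G$ and $\ve/h+e^{S/n}G$. The latter is $O(n^{-2})$ by data processing. By Lemma \ref{smooth}(iii) and \eqref{alg}, the batch that starts at fraction $z$ adds at most $Dx(z,0)^{\rho/2}/(k\rho)+o(D)$ to the mutual information. Letting $k\to\infty$ after $n\to\infty$ gives
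\begin{equation}\label{mi}
\MI(\vt;\text{data})\le\frac D\rho\int_0^1x(z,0)^{\rho/2}dz+o(D).
\end{equation}

\emph{An identity.} Put $\mathcal E(t)=\frac12\int\log(1+t\tau)$, so that $\dot{\mathcal E}=\cM_\tau/2$. The expression
\[
\mathcal E(t+s)+zx^{\rho/2}/\rho-sx/2
\]
is stationary in $(x,s)$ at $x=x(z,t)$, $s=zx^{\rho/2-1}$. Its value $\Psi(z,t)$ there satisfies $\partial_z\Psi=x^{\rho/2}/\rho$, $\partial_t\Psi=x/2$ and $\Psi(0,0)=0$.

Let $z=1$ and $t\to\infty$. Then $x\to0$ and $sx=x^{\rho/2}\to0$, while $(t+s)x=(t+s)\cM_\tau(t+s)$ stays away from zero. So $s/t\to0$, and
\[
0\le\mathcal E(t+s)-\mathcal E(t)\le s\cM_\tau(t)/2\le sx(t+s)/(2t)\to0 .
\]
Hence, as $t_1\to\infty$,
\begin{equation}\label{area}
\frac1\rho\int_0^1x(z,0)^{\rho/2}dz+\frac12\int_0^{t_1}x(1,t)\,dt-\mathcal E(t_1)=\Psi(1,t_1)-\mathcal E(t_1)\to0 .
\end{equation}

\emph{The converse.} Fix $x'<x_\tau$, and let $\chi=1\{|\vt'-\vt|^2\le x'\}$. Include any randomization in the data, and pass to a subsequence on which $E\chi\to p_0$. Let $\mathrm{mmse}(t)$ be the minimal mean squared error for $\vt$ given the data, $\chi$ and a side observation of precision $tD$ on all coordinates. By \eqref{alg},
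\[
\limsup_n\mathrm{mmse}(t)\le x(1,t)-p_0\{x(1,t)-x'\}_+ .
\]
In a Gaussian channel, the derivative of mutual information with respect to precision is half the minimal mean squared error (Guo, Shamai, and Verd\'u, 2005). The side observation of precision $t_1D$ alone carries information $D\mathcal E(t_1)+o(D)$. By the chain rule,
\[
D\mathcal E(t_1)+o(D)\le\MI(\vt;\text{data})+\log2+\frac D2\int_0^{t_1}\mathrm{mmse}(t)\,dt .
\]
Combine this with \eqref{mi}, let $n\to\infty$, and then use \eqref{area}. We obtain
\[
p_0\int_0^\infty\{x(1,t)-x'\}_+dt\le0 .
\]
The integral is positive, so $p_0=0$. With \eqref{alg}, both claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{fisher}}

\begin{proof}
Let $\hat\vt$ be the estimator of Lemma \ref{bayes} based on the first $N-1$ observations. Let $\nu$ be the conditional law of $(\vt-\hat\vt)^\top\xi_N$ given these observations and $\xi_N$. A diagonal entry of $\mathcal F$ is the expected information of one response given the others. By exchangeability,
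\[
E\,\mathrm{tr}\,\mathcal F=N\,E\,\cJ\{\mathrm{Law}(\ve/h)*\nu\}.
\]
We shall prove that
\begin{equation}\label{two}
\nu\to N(0,x_\tau)\ \text{weakly in probability},\qquad E\cJ(\nu)=O(1).
\end{equation}
Since $1-\rho/2<1$, Lemma \ref{smooth}(i) then makes $h^{-\rho}\cJ\{\mathrm{Law}(\ve/h)*\nu\}$ uniformly integrable. Lemma \ref{smooth}(ii) bounds it by $\kappa J_\rho x_\tau^{\rho/2-1}+o_p(1)$, and the result follows.

\emph{Weak convergence.} Let $\vt'$ be a draw from the posterior given the first $N-1$ observations. Both $|\vt-\hat\vt|^2$ and $|\vt'-\hat\vt|^2$ tend to $x_\tau$ in probability. Apply Lemma \ref{bayes} to the randomized estimators $\hat\vt\pm\epsilon(\vt'-\hat\vt)$. This gives
\[
|(\vt-\hat\vt)^\top(\vt'-\hat\vt)|\le\epsilon x_\tau/2+o_p(1)
\]
for each $\epsilon>0$. Hence $|\vt-\vt'|^2\to2x_\tau$ in probability. As in Diaconis and Freedman (1984), the characteristic function $\check\nu$ of $\nu$ then satisfies
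\[
E|\check\nu(t)-e^{-t^2x_\tau/2}|^2=Ee^{-t^2|\vt-\vt'|^2/2}-2e^{-t^2x_\tau/2}Ee^{-t^2|\vt-\hat\vt|^2/2}+e^{-t^2x_\tau}\to0 .
\]

\emph{Bounded information.} Add independent design rows indexed by $i=0,-1,\dots,-\bar l$. For $0\le l\le\bar l$, put
\[
S_i^l=\sum_{j>2^lD}\vt_j\xi_{ij},\qquad T_i^l=S_i^l+\ve_i/h .
\]
Let $F_l$ be the expected Fisher information of the conditional law of $S_0^l$ given the design, the $l$ exact values $S_{-1}^l,\dots,S_{-l}^l$, and the $N$ noisy values $T_1^l,\dots,T_N^l$. Each sum has at least $4n$ terms, so all these variables have a smooth positive joint density given the design. Further conditioning increases expected Fisher information, by convexity. Revealing $\vt_1,\dots,\vt_D$ therefore shows that $E\cJ(\nu)\le F_0$.

Let $l<\bar l$, and let $\Lambda=(2^lD,2^{l+1}D]$. Let $w\in\mathbb R^\Lambda$ be the shortest vector with $w^\top\xi_{0,\Lambda}=1$ and $w^\top\xi_{i,\Lambda}=0$ for $-l\le i\le-1$. Then $|w|^{-2}$ is chi-squared with $2^lD-l$ degrees of freedom, so $E|w|^2\lesssim1/(2^lD)$. Consider the random vector
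\[
\big(\vt_\Lambda;\ S_0^{l+1},\dots,S_{-l}^{l+1};\ T_1^l,\dots,T_N^l\big),
\]
which determines $S_0^l,\dots,S_{-l}^l$. Translating its first component by $tw$ translates $S_0^l$ by $t$ and fixes all the conditioning variables in $F_l$. Fisher information does not increase under a measurable map. So $F_l$ is at most the expected information of this translation family.

The density of the vector is the prior density of $\vt_\Lambda$ times the joint density of the variables at level $l+1$, evaluated at $T_i^{l+1}=T_i^l-\vt_\Lambda^\top\xi_{i,\Lambda}$. The score of the family is thus a sum of two uncorrelated terms. The first comes from the prior and has variance $\lesssim|w|^2D\,2^{(2r+2)l}$. The second is $\sum_{i=1}^N(w^\top\xi_{i,\Lambda})s_i$, where $s_i$ is the location score of $T_i^{l+1}$ in that joint density.

Given $w$, the coefficients $w^\top\xi_{i,\Lambda}$ are independent $N(0,|w|^2)$ and independent of the $s_i$. So the second term has variance $|w|^2NEs_1^2$. Now $Es_1^2$ is the expected information of one noisy value at level $l+1$, given $l+1$ exact values and $N-1$ noisy ones. By Lemma \ref{smooth}(i) and Jensen's inequality,
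\[
Es_1^2\lesssim h^\rho(1+F_{l+1})^{1-\rho/2}.
\]
Since $Nh^\rho\asymp D$, we conclude that
\[
F_l\lesssim2^{(2r+1)l}+(1+F_{l+1})^{1-\rho/2}.
\]
At $l=\bar l$, choose $w$ orthogonal to the $N$ noisy rows as well. The bound on $E|w|^2$ still holds because $2^{\bar l}D\ge4n$, and only the prior term remains. Thus $F_{\bar l}\lesssim2^{(2r+1)\bar l}$.

With $F_{\bar l+1}=0$ and a constant $c$ free of $n$ and $l$, we have shown that
\[
\log(1+F_l)\le c(1+l)+(1-\rho/2)\log(1+F_{l+1}).
\]
Therefore $\log(1+F_0)\le c\sum_{l\ge0}(1+l)(1-\rho/2)^l<\infty$. This proves \eqref{two}.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Advani, M. and Ganguli, S. (2016). Statistical mechanics of optimal convex inference in high dimensions. {\it Physical Review X} {\bf 6} 031034.
\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\it Proceedings of the National Academy of Sciences} {\bf 116} 5451--5460.
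\item Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. {\it Proceedings of the National Academy of Sciences} {\bf 110} 14563--14568.
\item Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. {\it Journal of the American Statistical Association} {\bf 107} 1201--1216.
\item Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. {\it Econometrica} {\bf 72} 1445--1480.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. {\it Annals of the Institute of Statistical Mathematics} {\bf 37} 271--288.
\item Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. {\it Information and Inference} {\bf 6} 125--170.
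\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it The Annals of Statistics} {\bf 12} 793--815.
\item Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. {\it The Annals of Statistics} {\bf 39} 3032--3061.
\item Efroimovich, S. Yu. (1979). Information contained in a sequence of observations. {\it Problems of Information Transmission} {\bf 15} 178--189.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. {\it American Journal of Mathematics} {\bf 97} 1061--1083.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Transactions on Information Theory} {\bf 51} 1261--1282.
\item Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. {\it Advances in Neural Information Processing Systems} {\bf 35}.
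\item Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. {\it Bernoulli} {\bf 15} 614--633.
\item Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. {\it Econometrica} {\bf 71} 1307--1338.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer, New York.
\item Jirak, M., Meister, A. and Rei{\ss}, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it The Annals of Statistics} {\bf 42} 1970--2002.
\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. {\it Bernoulli} {\bf 23} 110--133.
\item Liu, C., Su, W., Liu, K.-Y., Yin, G. and Zhao, X. (2025). Efficient estimation for functional accelerated failure time models. {\it Biometrika}, doi:10.1093/biomet/asaf011. arXiv:2402.05395.
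\item Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. {\it The Annals of Statistics} {\bf 39} 1471--1495.
\item Mendelson, S. (2015). Learning without concentration. {\it Journal of the ACM} {\bf 62}, Article 21.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Problems of Information Transmission} {\bf 16} 120--133.
\item Qu, S., Wang, J.-L. and Wang, X. (2016). Optimal estimation for the functional Cox model. {\it The Annals of Statistics} {\bf 44} 1708--1738.
\item Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. {\it IEEE International Symposium on Information Theory} 2168--2172.
\item Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. {\it IEEE Transactions on Information Theory} {\bf 65} 2252--2283.
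\item Rei{\ss}, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. {\it Bernoulli} {\bf 23} 1022--1055.
\item Smith, R. L. (1994). Nonregular regression. {\it Biometrika} {\bf 81} 173--183.
\item Zhou, H., Su, W., Zhong, Q. and Yang, Y. (to appear). Semiparametric inference for functional survival models. {\it Statistica Sinica}, doi:10.5705/ss.202024.0180.
\end{list}

\end{document}
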